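# How Many Labels Does Uncertainty Aware Ranking Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty aware (UA) ranking draws a merit for each of $n$ individuals from a predicted distribution and sorts the draws. It was first defined for real-valued merits. Devic, Korolova, Kempe, and Sharan (2024) adapted it to classifiers with $L$ ordered labels, and showed that each added label yields new rank probabilities as long as $L\le n$. We ask how many labels are needed before the restriction to labels loses nothing. Counting parameters suggests about $n$. We prove that the answer is $\Theta(n^3)$, and that every label up to a constant multiple of $n^3$ strictly adds expressivity. More generally, reproducing the top $k$ positions takes $\Theta(n^2k)$ labels for every $k\ge4$. Approximation is much cheaper. Matching each individual's rank distribution to a small constant error takes $\Theta(n)$ labels. Matching every group's share of every position to error $\epsilon$ takes $\Theta(\sqrt{n/\epsilon})$ labels, a rate that randomized grading attains and grading by thresholds does not.

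## 1 Introduction

A platform that ranks job applicants rarely predicts merit on a continuous scale. More often it fixes a few grades and trains a classifier to output a distribution over them. The number of grades is chosen before any training, and it limits which rankings the platform can ever produce.

We study this limit for the UA ranking of Singh et al. (2021). This rule places individual $i$ in position $k$ with the probability that $i$ has the $k$-th highest merit. Devic et al. (2024) showed that, applied to predictions over $L$ labels, it is stable and inherits the multigroup fairness of the predictor. Their guarantees are relative to a ground truth which itself has $L$ labels. If true merit is real-valued, a prior question arises: *how large must $L$ be for the UA ranking of the true merits to be expressible at all?* We consider three standards.

**Exact.** All individuals have the correct probability for each of the top $k$ positions.

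**Individual.** Each individual's distribution over positions is approximately correct.

**Group.** When individuals are sampled from a population, each subgroup holds each position with approximately the correct probability.

### 1.1 Our Contributions

There is an obvious guess for the exact standard. A matrix of rank probabilities has $(n-1)^2$ degrees of freedom and a prediction has $n(L-1)$, so parameters outnumber constraints once $L=n$. This is also the point where deterministic rankings become expressible, and where the strict hierarchy of Devic et al. (2024, Proposition 13) stops.

Our main result (Section 3) is that this guess is off by a factor of order $n^2$. Exactly reproducing the top $k\ge4$ positions takes $\Theta(n^2k)$ labels. The whole ranking therefore takes $\Theta(n^3)$, and the top four positions already take $\Theta(n^2)$, although two labels suffice for the top position.

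The upper bound applies Carathéodory's theorem to one individual at a time, so it pays for the same constraints $n$ times over. We show that this cost cannot be avoided. The proof constructs predictions with $\Omega(n^3)$ nonzero entries, all of which can be deduced from the $n^2$ rank probabilities.

In Section 4 we treat approximation. A short argument gives $\Theta(n)$ labels for the individual standard at small constant error. For the group standard we determine the dependence on both parameters, $\Theta(\sqrt{n/\epsilon})$. The upper bound rounds merits at random to neighboring grades, whereas thresholds require $\Omega(\sqrt n/\epsilon)$ grades. As a consequence, the multiaccuracy guarantee of Devic et al. extends to real-valued merit.

### 1.2 Related Work

**Uncertainty Aware Ranking.** The closest work is that of Devic et al. (2024), whose model we use. To our knowledge, their bound of $n$ was the best known lower bound on the number of labels needed for full expressivity.

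**Orderings of Independent Random Variables.** Joe (2000) derives inequalities for the law of the permutation that sorts independent variables. Babson et al. (2026) encode finitely supported variables by weighted words, which we also do, and prove that these realize every such law. Turvey (2026) proves their conjecture that the set of these laws has dimension $\sum_{j=2}^n\binom nj(j-1)!$, and asks how large the supports must be. Those results concern the whole permutation. UA ranking is specified by its rank marginals, for which dimension gives no obstruction beyond $n$ labels. Our upper bound uses a reduction going back to Hoeffding (1955). The matching lower bound is the new part.

**Coarse Grades.** Losses of order $1/L^2$ from using $L$ classes are familiar for welfare in priority service (Wilson, 1989) and in auctions (Blumrosen et al., 2007). Mean-preserving randomized rounding is a standard tool, used for calibrated multiaccuracy by Lu et al. (2026). Our grid and weighted derivative bound are borrowed from approximation theory (Ditzian and Totik, 1987). We use these tools to control all groups and positions at once, and prove a lower bound against arbitrary predictors.

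## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. For a matrix, $\|M\|_\infty$ is the largest absolute value of an entry. All sets and functions are measurable.

### 2.1 Predictions and Rankings

A *merit profile* $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ is a list of distributions on $\mathbb R$. Draw the merits independently, sort them in decreasing order, and break ties uniformly at random. The matrix $r_{\rm UA}(\boldsymbol\mu)$ has as its $(i,k)$ entry the probability that $i$ receives position $k$.

A *prediction* $P\in\mathcal P_{n,L}$ is a profile supported on the labels $[L]$. A label is *private* to an individual if that individual, and no other, gives it positive probability.

**Definition 1 (Label Complexity).** Let $\mathcal U_{n,L}=r_{\rm UA}(\mathcal P_{n,L})$. Let $L^*(n,k)$ be the least $L$ such that, for every merit profile $\boldsymbol\mu$, some matrix in $\mathcal U_{n,L}$ has the same first $k$ columns as $r_{\rm UA}(\boldsymbol\mu)$.

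The prediction may depend on $\boldsymbol\mu$ in any way, and it may use ties. Since labels can be left unused, $\mathcal U_{n,L-1}\subseteq\mathcal U_{n,L}$.

### 2.2 Arrival Times and Words

An *arrival model* gives each individual $v$ an independent, bounded time $X_v$ with a continuous distribution function $F_v$. The rank $R_v$ is the place of $v$ in the order of arrival. A prediction defines an arrival model with the same ranking by $X_v=L-\lambda_v+U_v$. Here $\lambda_v$ is the label of $v$, and the $U_v$ are independent and uniform on $[0,1]$.

**Definition 2 (Words).** A *word* of length $s$ is a sequence $(v_1,p_1)\cdots(v_s,p_s)$ of individuals with positive weights, where $v_j\ne v_{j+1}$. An arrival model *begins with* this word if there are times $-\infty=t_0<t_1<\dots<t_s$ such that, during $(t_{j-1},t_j]$, individual $v_j$ arrives with probability $p_j$ and every other individual arrives with probability $0$. We abbreviate $(v,1)$ to $v$.

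**Lemma 3.** *If the arrival model of a prediction begins with $(v_1,p_1)\cdots(v_s,p_s)$, then there are labels $\ell_1>\dots>\ell_s$ with $\ell_j$ private to $v_j$.*

*Proof.* Some label $\ell_j$ used by $v_j$ has a unit time interval that meets $(t_{j-1},t_j]$ in positive length. Any other user of $\ell_j$ would arrive there with positive probability, so $\ell_j$ is private. The labels $\ell_j$ are non-increasing in $j$, and consecutive ones differ because $v_j\ne v_{j+1}$. ∎

## 3 Exact Expressivity

This section proves the following theorem.

**Theorem 4.** *Let $n\ge32$.*

1. *For $4\le k\le n$,*
$$\lfloor n/4\rfloor\,\lfloor n/8\rfloor\,\min\{\lfloor k/4\rfloor,\lfloor n/16\rfloor\}\ \le\ L^*(n,k)\ \le\ n^2k .$$
*In particular, $L^*(n,k)=\Theta(n^2k)$ and $L^*(n,n)=\Theta(n^3)$.*
2. *For every $2\le L\le\lfloor n/4\rfloor\lfloor n/8\rfloor\lfloor n/16\rfloor$, we have $\mathcal U_{n,L-1}\subsetneq\mathcal U_{n,L}$.*

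We first prove the upper bound. We then build a word of length $\Omega(n^2)$ that is determined by four statistics of each individual's rank. Finally, we stack $\Omega(k)$ such words so that each can be read from its own four columns.

### 3.1 Finitely Many Labels Suffice

**Proposition 5.** *The first $k$ columns of $r_{\rm UA}(\boldsymbol\mu)$ are attained by a profile in which each individual has at most $nk$ possible merits. Hence $L^*(n,k)\le n^2k$.*

*Proof.* Fix all distributions except $\mu_i$. Let $g(t)$ be the first $k$ columns when $i$ has merit exactly $t$, so that the actual columns are $\int g\,d\mu_i$. Since columns sum to $1$, the bounded function $g$ takes values in an affine space of dimension $(n-1)k$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. By Carathéodory's theorem, we can replace $\mu_i$ by a distribution on at most $(n-1)k+1\le nk$ points without changing the integral.

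Do this for each individual in turn. Then number the at most $n^2k$ points in increasing order. ∎

For $k=1$, two labels suffice. Given a probability vector $\boldsymbol q$, give $i$ the higher label with probability $q_i/\max_jq_j$. The first column depends continuously on $\boldsymbol q$ and vanishes wherever $\boldsymbol q$ does. A continuous self-map of a simplex that sends each face into itself is onto.

### 3.2 A Rigid Block

Fix $m,W\ge1$. A block involves $N=m+2W$ individuals: *candidates* $\mathsf c_1,\dots,\mathsf c_m$ and *anchors* $\mathsf a_1,\dots,\mathsf a_{2W}$. Write $C(p)=(\mathsf c_1,p)\cdots(\mathsf c_m,p)$, and let $C(0)$ be empty.

For $0<\delta<1/W$ and $I\subseteq[W]$, put $\delta_w=\delta\cdot\mathbb 1_{w\in I}$ for $w\in[W]$, and $\delta_{W+1}=1-\delta|I|$. Define
$$G_I=C(\delta_1)\;\mathsf a_1\mathsf a_2\;C(\delta_2)\;\mathsf a_3\mathsf a_4\;\cdots\;C(\delta_W)\;\mathsf a_{2W-1}\mathsf a_{2W}\;C(\delta_{W+1}).$$
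This word has length $N+m|I|$. Each individual's weights sum to $1$, so the word determines the law of the ranking. We write $\mathbb E_I$ for expectation under that law.

**Lemma 6.** *For all $m,W\ge1$ and $\rho\in(0,1)$, there is $\delta\in(0,1/W)$ such that the following holds for every $I\subseteq[W]$. Suppose that an arrival model on the $N$ individuals satisfies*
$$\mathbb E\big[\rho^{R_v}q(R_v)\big]=\mathbb E_I\big[\rho^{R_v}q(R_v)\big]\tag{1}$$
*for every individual $v$ and every polynomial $q$ of degree at most $3$. Then the model begins with $G_I$.*

The proof is in Appendix A. We outline here how $4N$ equations can determine $mW$ weights. Suppose that the anchors arrive in order. Two statistics of each anchor in a pair then give the arithmetic and geometric means of $m$ numbers, one per candidate. These means coincide, so all $m$ numbers are determined.

The difficulty is that anchors arriving out of order could conceal unequal numbers. We show that disorder of probability $p$ can conceal only a squared deviation of $O(p)$. A further statistic then gains $\Omega(p)$ from the disorder and loses only $O(\delta^2p)$ from the deviation. This forces $p=0$.

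### 3.3 Stacking Blocks

Fix $B\ge1$. Choose $\rho\in(0,1)$ with $\rho^{NB}>1/2$, and take $\delta$ from Lemma 6. Call the candidates and anchors *active*. Add $4B$ *dividers* $\mathsf d_1,\dots,\mathsf d_{4B}$, and call any remaining individuals *idle*.

Let $\gamma_b=\rho^{b-1}-\rho^b$, and write $\gamma G$ for the word $G$ with all weights multiplied by $\gamma$. For $I_1,\dots,I_B\subseteq[W]$, define
$$\Gamma=(\gamma_1G_{I_1})\;\mathsf d_1\mathsf d_2\mathsf d_3\mathsf d_4\;(\gamma_2G_{I_2})\;\mathsf d_5\cdots\mathsf d_8\;\cdots\;(\gamma_BG_{I_B})\;\mathsf d_{4B-3}\cdots\mathsf d_{4B}.$$
Every block uses the same active individuals. The length of $\Gamma$ is
$$s=B(N+4)+m\sum_{b=1}^B|I_b|.\tag{2}$$

**Proposition 7.** *Suppose that the rank matrices of two arrival models agree in their first $4B$ columns. If one model begins with $\Gamma$, then so does the other.*

*Proof.* Let $M$ denote the common columns. The model that begins with $\Gamma$ gives us the following facts.

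* (a) Divider $\mathsf d_j$ never has a rank smaller than $j$, and $M_{\mathsf d_j,j}=\rho^{N\lceil j/4\rceil}>1/2$.
* (b) For $j=4b-3$, we have $M_{\mathsf d_j,j+1}=\rho^{Nb}\,N(\rho^{-b}-1)$.
* (c) An active individual is in the top $4B$ with probability at most $1-\rho^{NB}<1/2$. An idle individual never is.

From now on we work in the other model.

*The dividers arrive in order.* Write $u\prec v$ if $X_u<X_v$ almost surely. By independence, the smallest rank that $v$ attains with positive probability is $1+|\{u:u\prec v\}|$. So by (a), exactly $j-1$ individuals satisfy $u\prec\mathsf d_j$. Each of them is in the top $4B$ whenever $\mathsf d_j$ is, so each is a divider by (a) and (c). If $\mathsf d_i\prec\mathsf d_j$, then $\mathsf d_i$ has fewer predecessors than $\mathsf d_j$, so $i<j$. Hence $\mathsf d_1\prec\dots\prec\mathsf d_{4B}$.

*Each block has the correct mass.* Let $S(t)=\prod_v(1-F_v(t))$, with the product over non-dividers. Then $M_{\mathsf d_j,j}=\mathbb E[S(X_{\mathsf d_j})]$. The four variables $S(X_{\mathsf d_j})$ with $\lceil j/4\rceil=b$ are almost surely ordered and have equal means, so they are almost surely equal. They are also independent, so they equal the constant $\rho^{Nb}$.

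Let $J_b$ be the smallest interval containing the supports of these four dividers. The continuous monotone function $S$ is a positive constant on $J_b$. Therefore $F_v$ is constant on $J_b$ for each non-divider $v$, with some value $x_v<1$.

Suppose that $x_v>0$ for an idle $v$. Then with positive probability, $v$ is the only non-divider before $\mathsf d_{4b-3}$, which contradicts (c). So $x_v=0$ for all idle $v$. Facts (a) and (b) now read
$$\prod_{v\text{ active}}\frac1{1-x_v}=\rho^{-Nb},\qquad\sum_{v\text{ active}}\frac1{1-x_v}=N\rho^{-b}.$$
This is the equality case of the AM–GM inequality, so $x_v=1-\rho^b$ for every active $v$.

Call the interval between $J_{b-1}$ and $J_b$ *block $b$*, where block $1$ is everything before $J_1$. Each active individual arrives in block $b$ with probability $\gamma_b$, and nobody else arrives there.

*Each block has the correct word.* Let *model $b$* consist of the active individuals, each conditioned to arrive in block $b$. Denote its distribution functions by $F^{(b)}_v$. The generating function of $R_v-1$ in model $b$ is the polynomial
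$$g_{v,b}(y)=\int\prod_{u\ne v}\big(1-F^{(b)}_u+F^{(b)}_uy\big)\,dF^{(b)}_v .$$
Put $\pi_b(z)=\rho^b+(1-\rho^b)z$ and $\psi_b=\pi_b/\pi_{b-1}$. For an active $u$, within block $b$,
$$1-F_u+F_uz=(1-F_u^{(b)})\,\pi_{b-1}(z)+F_u^{(b)}\,\pi_b(z).$$
An arrival in block $b$ is preceded by exactly $4(b-1)$ dividers, and an arrival after $J_B$ is outside the top $4B$. Thus, for each active $v$,
$$\sum_{k=1}^{4B}M_{v,k}\,z^{k-1}\equiv\sum_{b=1}^Bz^{4(b-1)}\,\gamma_b\,\pi_{b-1}(z)^{N-1}\,g_{v,b}(\psi_b(z))\pmod{z^{4B}}.\tag{3}$$
The same identity holds with the generating functions $g^*_{v,b}$ of the words $G_{I_b}$.

We show by induction on $b$ that model $b$ begins with $G_{I_b}$. By the induction hypothesis, the first $b-1$ summands of the two versions of (3) agree. Subtract the two versions and divide by $z^{4(b-1)}$. Since $\pi_{b-1}(0)\neq0$, the function $(g_{v,b}-g^*_{v,b})\circ\psi_b$ vanishes to order at least $4$ at $z=0$.

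Now $\psi_b(0)=\rho$ and $\psi_b'(0)=\gamma_b/\rho^{2b-2}\ne0$. So $g_{v,b}$ and $g^*_{v,b}$ have the same derivatives of orders $0,1,2,3$ at $\rho$. The derivative of order $j$ is $\rho^{-1-j}\,\mathbb E[\rho^{R_v}(R_v-1)\cdots(R_v-j)]$, so model $b$ satisfies (1). Lemma 6 completes the induction.

Concatenating the blocks and the dividers shows that the model begins with $\Gamma$. ∎

*Proof of Theorem 4.* The upper bound is Proposition 5. For the rest, take $m=\lfloor n/4\rfloor$, $W=\lfloor n/8\rfloor$, and $1\le B\le\lfloor n/16\rfloor$. Since $N+4B\le3n/4$, at least $m$ individuals are idle.

For $0\le e<m$, define a prediction $P$ with $s+1+e$ labels. Its best $s$ labels are the letters of $\Gamma$. Its worst $e$ labels are each held with certainty by one idle individual. The one label in between carries all remaining probability.

By Proposition 7 and Lemma 3, any prediction with the same first $4B$ columns as $P$ has at least $s$ labels. Taking all $I_b=[W]$ and $B=\min\{\lfloor k/4\rfloor,\lfloor n/16\rfloor\}$ proves part 1.

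For part 2, let $Q$ be any prediction with $r_{\rm UA}(Q)=r_{\rm UA}(P)$. It has the $s$ private labels given by Lemma 3. The active individuals use at least one worse label, because they can arrive after $\mathsf d_{4B}$. The bottom $e$ individuals have deterministic ranks, so they cannot share a label with anyone. Hence $Q$ has at least $L=s+1+e$ labels, and $r_{\rm UA}(P)\in\mathcal U_{n,L}\setminus\mathcal U_{n,L-1}$.

By (2), varying $e$ and the sets $I_b$ yields every $L$ from $B(N+4)+1$ to $B(N+4+mW)+1$. These ranges overlap for consecutive $B$, because $mW\ge N+4$ when $n\ge32$. For the remaining values $L\le N+4<n$, give $L-1$ individuals their own labels and tie everyone else above them. This matrix needs exactly $L$ labels, again because the bottom ranks are deterministic. ∎

In part 1, each of the $\lfloor n/4\rfloor$ candidates needs $B(W+1)=\Omega(nk)$ private labels. So the support bound of Proposition 5 is tight up to a constant for linearly many individuals at once.

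The phenomenon is also not confined to a null set of predictions. Since $\mathcal U_{n,L-1}$ is compact and $r_{\rm UA}$ is continuous, every prediction sufficiently close to $P$ needs as many labels as $P$ does.

## 4 Approximate Guarantees for Individuals and Groups

We will measure merit by quantiles. For a distribution $\nu$ on $\mathbb R$, the *$\nu$-quantile* of a merit $V$ is
$$T=\nu((V,\infty))+U\cdot\nu(\{V\}),$$
where $U$ is an independent uniform variable on $[0,1]$. If $V\sim\nu$, then $T$ is uniform on $[0,1]$. When $\nu$ is the average of the merit distributions, sorting by increasing quantile implements UA ranking.

### 4.1 Individual Guarantees

**Proposition 8.** *For every profile $\boldsymbol\mu$ and every $L$, some matrix in $\mathcal U_{n,L}$ is within total variation distance $n/L$ of $r_{\rm UA}(\boldsymbol\mu)$ in every row. Conversely, if $L<n$, then every $M\in\mathcal U_{n,L}$ has $\|M-I_n\|_\infty\ge1/16$, where $I_n\in\mathcal U_{n,n}$ is the identity matrix.*

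*Proof.* Take quantiles for $\nu=\frac1n\sum_i\mu_i$, and use $L$ equal subintervals of $[0,1]$ as labels. The resulting ranking can be obtained from the true one by shuffling within each subinterval. The rank of $i$ can change only if someone else lands in the subinterval of $i$. Each subinterval receives $n/L$ individuals in expectation, so by independence this has probability at most $n/L$.

If $L<n$, then two individuals $i<j$ have a common median label $\ell$. With probability at least $1/4$, we have $\lambda_j\ge\ell\ge\lambda_i$. So $j$ precedes $i$ with probability at least $1/8$, and $(1-M_{i,i})+(1-M_{j,j})\ge1/8$. ∎

### 4.2 Multigroup Guarantees

As in Devic et al. (2024), we now draw $n$ individuals i.i.d. from a distribution $\mathcal D$ on a domain $\mathcal X$. A *predictor* $f$ assigns a merit distribution to each $x\in\mathcal X$. The ground truth $f^*$ may assign arbitrary distributions on $\mathbb R$.

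**Definition 9 (Group Error).** For $S\subseteq\mathcal X$, let $\mathrm{ex}_k(f,S)$ be the probability that a member of $S$ receives position $k$ under UA ranking with $f$. The *group error* of $f$ is
$$\mathrm{err}(f)=\max_{k\in[n]}\ \sup_{S\subseteq\mathcal X}\ |\mathrm{ex}_k(f,S)-\mathrm{ex}_k(f^*,S)| .$$

A *grading rule* is a possibly randomized map from merits to $[L]$. Applying it to $f^*$ gives a predictor with $L$ labels. A *threshold rule* is a deterministic, monotone grading rule.

**Theorem 10.** *The following hold with absolute constants.*

1. *For every $\mathcal D$, $f^*$, and $L\ge2$, there is a grading rule whose predictor $f_L$ has $\mathrm{err}(f_L)=O(n/L^2)$ for all $n$.*
2. *There are $\mathcal D$ and $f^*$ such that, for all $n$ and $L$, every predictor with $L$ labels has group error $\Omega(\min\{1,n/L^2\})$. On the same instance, every threshold rule has group error $\Omega(\min\{1,\sqrt n/L\})$.*

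Thus, for $\epsilon$ below an absolute constant, group error $\epsilon$ takes $\Theta(\sqrt{n/\epsilon})$ labels.

Let $b_k(t)=n\binom{n-1}{k-1}t^{k-1}(1-t)^{n-k}$ be the density of the $k$-th smallest of $n$ uniform variables. Draw $x\sim\mathcal D$ and a merit from $f(x)$. Let $T$ be its quantile for the population's merit distribution under $f$. The other $n-1$ quantiles are independent and uniform, so
$$\mathrm{ex}_k(f,S)=\mathbb E[\mathbb 1_{x\in S}\,b_k(T)].\tag{4}$$

**Lemma 11.** *For all $k\in[n]$, we have $\int_0^1|b_k'|\le2n$, $\int_0^1|b_k''|\le4n^2$, and $\int_0^1t(1-t)|b_k''(t)|\,dt\le3n$.*

*Proof.* Making $n$ explicit, we have $b'_{k,n}=n(b_{k-1,n-1}-b_{k,n-1})$, where out-of-range terms are zero. This gives the first two bounds. For the third, $b_k''\ge b_k\cdot(\ln b_k)''$ implies
$$t(1-t)\,b_k''(t)\ge-b_k(t)\Big((k-1)\frac{1-t}t+(n-k)\frac t{1-t}\Big).$$
By the Beta integral, the negative part of the left side has integral at most $(n-k+1)+k=n+1$. Integrating by parts twice gives $\int t(1-t)b_k''=b_k(0)+b_k(1)-2\le n-2$. The absolute integral is therefore at most $n-2+2(n+1)=3n$. ∎

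*Proof of Theorem 10.* **Part 1.** Let $h=\pi/(2(L-1))$ and $t_j=\sin^2(jh)$ for $0\le j<L$. Put $w_j=t_j-t_{j-1}$ for $1\le j<L$, and $w_0=w_L=0$. The rule takes the quantile $T$ of the true merit and rounds it to one of the two adjacent grid points, preserving its mean. If the result is $t_j$, it outputs label $L-j$.

This label has population probability $(w_j+w_{j+1})/2$. Given the label, the quantile $T'$ under $f_L$ is therefore uniform on $[t_j-w_j/2,\ t_j+w_{j+1}/2]$, with mean $t_j+(w_{j+1}-w_j)/4$. Since $|w_{j+1}-w_j|\le2h^2$, we get $|\mathbb E[T'\mid T]-T|\le h^2/2$.

Given $T$, the variable $T'$ is independent of $x$. By (4) and Taylor's formula, the error for any $S$ at position $k$ is at most
$$\mathbb E\,\big|\mathbb E[b_k(T')\mid T]-b_k(T)\big|\ \le\ \frac{h^2}2\int_0^1|b_k'|+\int_0^1|b_k''(u)|\,K(u)\,du,$$
where $K(u)=\mathbb E[\,|T'-u|\cdot\mathbb 1_{u\text{ is between }T\text{ and }T'}]$.

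The angles $\arcsin\sqrt T$ and $\arcsin\sqrt{T'}$ differ by at most $2h$. So any $u$ between $T$ and $T'$ satisfies $|T'-u|\le\Delta(u):=4h\sqrt{u(1-u)}+4h^2$. As $T'$ is uniform,
$$K(u)\le\Delta(u)^2\le32h^2u(1-u)+32h^4 .$$
Lemma 11 now bounds the error by $97nh^2+128n^2h^4$. The error is also at most $1$, so it is at most $225nh^2=O(n/L^2)$.

**Part 2.** Let $x$ be uniform on $[0,1]$, with true merit $-x$, so that its true quantile is $x$. Let $f$ have $L$ labels and group error $\epsilon$, and let $T'$ be the quantile under $f$. There is a partition of $[0,1]$ into intervals $Q_1,\dots,Q_L$ such that label $\ell$ has probability $|Q_\ell|$. Given $x$ and the label $\ell$, the quantile $T'$ is uniform on $Q_\ell$.

By (4), $\mathbb E|\mathbb E[b_k(T')\mid x]-b_k(x)|\le2\epsilon$ for each $k$. Put $\theta=(n-1)^{-1/2}$ and
$$\chi(t)=\frac1n\sum_{k=1}^ne^{\mathrm i\theta(k-1)}b_k(t)=(1-t+te^{\mathrm i\theta})^{n-1}.$$
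The triangle inequality gives
$$\mathbb E\,\big|\mathbb E[\chi(T')\mid x]-\chi(x)\big|\le2\epsilon.\tag{5}$$
Since $1-\theta^2/4\le|1-t+te^{\mathrm i\theta}|^2\le1$, we have $|\chi|^2\ge3/4$. The continuous argument $\omega$ of $\chi$ satisfies
$$\omega'(t)=\frac{(n-1)\sin\theta}{|1-t+te^{\mathrm i\theta}|^2}\in\Big[\tfrac45\sqrt{n-1},\ \tfrac43\sqrt{n-1}\Big].$$

We claim that for any interval $Q\subseteq[0,1]$ and any real $\beta$, at least half of the points $t\in Q$ satisfy
$$\operatorname{dist}(\omega(t),\ \beta+2\pi\mathbb Z)\ge\tfrac1{40}\min\{1,\sqrt n\,|Q|\}.\tag{6}$$
Indeed, $\omega(Q)$ has length $\Lambda\ge\sqrt n|Q|/2$, and for uniform $t\in Q$ the density of $\omega(t)$ is at most $2/\Lambda$. Let $\sigma=\min\{1,\Lambda\}/20$. The distance is below $\sigma$ with probability at most $(2/\Lambda)\cdot2\sigma\cdot(\Lambda/(2\pi)+2)<1/2$, which proves the claim.

Multiply the difference in (5) by $-e^{-\mathrm i\omega(x)}$ and take real parts. Because $x$ and $T'$ are both uniform, this gives
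$$2\epsilon\ \ge\ \mathbb E\Big[|\chi(T')|\,\big(1-\cos(\omega(T')-\omega(x))\big)\Big]\ \ge\ \Omega(1)\sum_\ell|Q_\ell|\min\{1,n|Q_\ell|^2\}.$$
The second step conditions on $x$ and the label, and applies (6). The intervals of length at least $1/(2L)$ have total length at least $1/2$. Hence $\epsilon=\Omega(\min\{1,n/L^2\})$.

Under a threshold rule, label $\ell$ is given exactly to $x\in Q_\ell$, up to endpoints. So $\mathbb E[\chi(T')\mid x]$ is a constant $z_\ell$ on $Q_\ell$. Apply (6) with $\beta$ an argument of $z_\ell$, chosen arbitrarily if $z_\ell=0$. It shows that $|\chi(x)-z_\ell|=\Omega(\min\{1,\sqrt n|Q_\ell|\})$ on half of $Q_\ell$. Now (5) gives $\epsilon=\Omega(\min\{1,\sqrt n/L\})$. ∎

Part 1 composes with multiaccuracy. For two predictors $f,g$ with $L$ labels, $f$ is *$(\mathcal C,\alpha)$-multiaccurate* for $g$ if $\|\mathbb E[\mathbb 1_{x\in S}(g(x)-f(x))]\|_\infty\le\alpha$ for all $S\in\mathcal C$. When $\mathcal X\in\mathcal C$, Devic et al. (2024, Theorem 16) prove that this implies, in our normalization, $|\mathrm{ex}_k(f,S)-\mathrm{ex}_k(g,S)|\le Ln^2\alpha$ for all $S\in\mathcal C$ and $k\in[n]$. Taking $g=f_L$ gives the following.

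**Corollary 12.** *If $\mathcal X\in\mathcal C$ and $f$ is $(\mathcal C,\alpha)$-multiaccurate for $f_L$, then for all $S\in\mathcal C$ and $k\in[n]$,*
$$|\mathrm{ex}_k(f,S)-\mathrm{ex}_k(f^*,S)|\le Ln^2\alpha+O(n/L^2).$$

## 5 Conclusions and Future Work

UA ranking needs on the order of $n^3$ labels to be exact, $n$ to be approximately right for each individual, and $\sqrt n$ to be approximately right for each group. The cubic bound describes the geometry of the attainable rank matrices. The two smaller bounds are the ones relevant to choosing a grading scale.

Three questions remain open. Our construction uses four columns per block, so it does not determine $L^*(n,2)$ or $L^*(n,3)$. We do not know whether $L^*(n,n)/n^3$ converges, or to what limit. Finally, Proposition 8 is tight for small constant error, but it leaves the dependence on a vanishing error undetermined.

## Appendix A: Proof of the Key Lemma on Rigid Blocks

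*Proof of Lemma 6.* Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$, $W$, and $\rho$. In particular, they do not depend on $\delta$, on $I$, or on the arrival model.

Let $A_j$ be the arrival time of $\mathsf a_j$. Let $\mathcal O$ be the event $A_1<\dots<A_{2W}$, and let $p=1-\mathbb P[\mathcal O]$. Put $Y_j=R_{\mathsf a_j}-j$, and let $Z_j$ be the number of candidates arriving before $\mathsf a_j$. On $\mathcal O$, we have $Y_j=Z_j\ge0$.

**Step 1: Disorder makes some anchor early.** We show that for small $\delta$,
$$\sum_j\mathbb P[Y_j<0]=\Omega(p).\tag{7}$$

Under $G_I$, the ranking is $\mathsf a_1,\dots,\mathsf a_{2W},\mathsf c_1,\dots,\mathsf c_m$ with probability $1-O(\delta)$. Let $\kappa_v$ be the position of $v$ in this list. Applying (1) with $q(r)=(r-\kappa_v)^2$ gives $\rho^N\,\mathbb P[R_v\ne\kappa_v]=O(\delta)$. So in the given model too, all anchors precede all candidates with probability $1-O(\delta)$.

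Choose a median of each $A_j$, and let $\tau$ be the largest. Every anchor arrives before $\tau$ with probability at least $1/2$. One anchor arrives after $\tau$ with probability exactly $1/2$, independently of the candidates. Hence the probability that some candidate arrives before $\tau$ is $O(\delta)$, which is at most $1/2$ for small $\delta$.

For $j<j'$, let $\mathcal E_{jj'}$ be the event $A_{j'}<\min\{A_j,\tau\}$. By independence, $\mathbb P[\mathcal E_{jj'}]\ge\frac12\mathbb P[A_j>\tau]$. Therefore
$$\mathbb P[A_{j'}<A_j]\le\mathbb P[\mathcal E_{jj'}]+\mathbb P[A_j>\tau]\le3\,\mathbb P[\mathcal E_{jj'}].$$
By a union bound, some pair has $\mathbb P[\mathcal E_{jj'}]=\Omega(p)$. So with probability $\Omega(p)$, this event occurs and all candidates arrive after $\tau$.

In that case, let $r$ be the rank of $\mathsf a_{j'}$. The first $r$ arrivals are all anchors, and they include $\mathsf a_{j'}$ but not $\mathsf a_j$. Their indices thus do not form the set $[r]$, so one of them has an index $i>r$. This anchor has $Y_i<0$, which proves (7).

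**Step 2: Each anchor sees nearly the correct candidate masses.** Define $\boldsymbol H_j\in[0,\ln(1/\rho)]^m$ by
$$H_{j,i}=-\ln\big(1-(1-\rho)F_{\mathsf c_i}(A_j)\big),$$
and let $\bar H_j$ be the mean of its coordinates. Under $G_I$, this vector is a constant $\eta_j\boldsymbol 1$, where $\eta_j=O(\delta)$ and $\eta_{2w-1}=\eta_{2w}$. We measure the deviation from that value by
$$D_j=|\bar H_j-\eta_j|+\|\boldsymbol H_j-\eta_j\boldsymbol 1\|_2^2,$$
and we show that
$$\mathbb E[D_j]=O(p).\tag{8}$$

Let $\zeta=1/\rho-1$ and $S_j=e^{-m\bar H_j}\in[\rho^m,1]$. Given $A_j$, the count $Z_j$ is a sum of independent Bernoulli variables with means $F_{\mathsf c_i}(A_j)$. Therefore
$$\mathbb E[\rho^{Z_j}\mid A_j]=S_j,\qquad\mathbb E[(m+\zeta Z_j)\rho^{Z_j}\mid A_j]=S_j\sum_ie^{H_{j,i}}.$$
Since $Y_j=Z_j$ outside an event of probability $p$, assumption (1) yields
$$\mathbb E[S_j]=e^{-m\eta_j}+O(p),\qquad\mathbb E\Big[S_j\sum_ie^{H_{j,i}}\Big]=me^{-(m-1)\eta_j}+O(p).\tag{9}$$

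On $\mathcal O$, we have $S_{2w-1}\ge S_{2w}$. Together with $\eta_{2w-1}=\eta_{2w}$ and (9), this gives
$$\mathbb E|S_{2w-1}-S_{2w}|\le\mathbb E[S_{2w-1}-S_{2w}]+2p=O(p).$$
The two variables are independent. By Jensen's inequality, each is within $O(p)$ of the other's mean in expected absolute value. By (9), $\mathbb E|S_j-e^{-m\eta_j}|=O(p)$ for all $j$. Since the logarithm is Lipschitz on $[\rho^m,1]$,
$$\mathbb E|\bar H_j-\eta_j|=O(p).\tag{10}$$

The exponential function has second derivative at least $1$ on $[0,\infty)$. Hence $\sum_ie^{H_{j,i}}\ge me^{\bar H_j}+\frac12\sum_i(H_{j,i}-\bar H_j)^2$. Multiplying by $S_j$ and using (9) and (10), we obtain
$$\frac{\rho^m}2\,\mathbb E\sum_i(H_{j,i}-\bar H_j)^2\le\mathbb E\Big[S_j\sum_ie^{H_{j,i}}\Big]-m\,\mathbb E\big[e^{-(m-1)\bar H_j}\big]=O(p).$$
Finally, $\|\boldsymbol H_j-\eta_j\boldsymbol 1\|_2^2=\sum_i(H_{j,i}-\bar H_j)^2+m(\bar H_j-\eta_j)^2$, and the last term is $O(|\bar H_j-\eta_j|)$. With (10), this proves (8).

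**Step 3: There is no disorder.** For integers $y$, define
$$\phi(y)=1-\rho^y\sum_{i=0}^3\binom yi\zeta^i .$$
Apply Taylor's theorem to $(1+\zeta)^y=\rho^{-y}$. It gives $\phi(y)=\rho^y\binom y4\zeta^4(1+\xi)^{y-4}$ for some $\xi\in(0,\zeta)$. So $\phi$ vanishes on $\{0,1,2,3\}$ and is strictly positive on all other integers, including the negative ones. By (1), $\mathbb E[\phi(Y_j)]=\mathbb E_I[\phi(Y_j)]$.

For $\boldsymbol h\in[0,\ln(1/\rho)]^m$, let $\Phi(\boldsymbol h)=\mathbb E[\phi(Z)]$, where $Z$ is a sum of independent Bernoulli variables with means $x_i=(1-e^{-h_i})/(1-\rho)$. The function $\Phi$ is smooth, symmetric, and nonnegative. As a multilinear polynomial in the $x_i$, it has no terms of degree below $4$, because $\phi$ vanishes on $\{0,1,2,3\}$. So wherever $\|\boldsymbol h\|_2=O(\delta)$, its value is $O(\delta^4)$, its gradient is $O(\delta^3)$, and its Hessian is $O(\delta^2)$.

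We claim that, for every outcome,
$$\Phi(\boldsymbol H_j)\ge\Phi(\eta_j\boldsymbol 1)-O(\delta^2)\,D_j.\tag{11}$$
If $D_j\ge\delta^2$, this follows from $\Phi\ge0$ and $\Phi(\eta_j\boldsymbol 1)=O(\delta^4)$. Otherwise $\|\boldsymbol H_j-\eta_j\boldsymbol 1\|_2\le\delta$, and we expand around $\eta_j\boldsymbol 1$. By symmetry, the gradient there is a multiple of $\boldsymbol 1$, so the linear term is $O(\delta^3)|\bar H_j-\eta_j|$. The remainder is $O(\delta^2)\|\boldsymbol H_j-\eta_j\boldsymbol 1\|_2^2$. This proves (11).

The event $\mathcal O$ depends only on the anchors' times, and it is disjoint from $\{Y_j<0\}$. Using $\phi\ge0$ and then (11), we get
$$\begin{aligned}\Phi(\eta_j\boldsymbol 1)=\mathbb E[\phi(Y_j)]&\ge\mathbb E[\mathbb 1_{\mathcal O}\,\Phi(\boldsymbol H_j)]+\Omega(1)\,\mathbb P[Y_j<0]\\&\ge(1-p)\,\Phi(\eta_j\boldsymbol 1)-O(\delta^2)\,\mathbb E[D_j]+\Omega(1)\,\mathbb P[Y_j<0].\end{aligned}$$
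By (8) and $\Phi(\eta_j\boldsymbol 1)=O(\delta^4)$, it follows that $\mathbb P[Y_j<0]=O(\delta^2p)$ for every $j$. With (7), this gives $p=O(\delta^2p)$. We fix $\delta$ small enough that this forces $p=0$.

**Step 4: The candidates arrive in order.** Since $p=0$, the anchors arrive in order, and (8) gives $\boldsymbol H_j=\eta_j\boldsymbol 1$ almost surely. By continuity and monotonicity, each $F_{\mathsf c_i}$ equals $\delta_1+\dots+\delta_w$ on the smallest interval containing the supports of $A_{2w-1}$ and $A_{2w}$. These $W$ intervals cut the line into $W+1$ *windows*. Each candidate independently lands in window $w$ with probability $\delta_w$.

Let $\tilde R_i$ be the rank that $\mathsf c_i$ would have if the candidates within each window were sorted by index. It has the same law as the rank of $\mathsf c_i$ under $G_I$, so (1) gives $\mathbb E[\rho^{R_{\mathsf c_i}}]=\mathbb E[\rho^{\tilde R_i}]$.

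We show by induction on $i$ that $\mathsf c_i$ almost surely precedes all higher-indexed candidates in its window. If this holds for all smaller indices, then $R_{\mathsf c_i}\ge\tilde R_i$, with equality exactly when $\mathsf c_i$ also precedes all higher-indexed candidates in its window. Since $\rho^r$ is strictly decreasing in $r$ and the expectations agree, equality holds almost surely.

By independence, within each window of positive mass, the supports of $\mathsf c_1,\dots,\mathsf c_m$ therefore follow one another in this order. Hence the model begins with $G_I$. ∎
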